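\documentclass[12pt]{llncs}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\newcommand{\PLS}{\texttt{PLS}}
\newcommand{\NP}{\texttt{NP}}
\newcommand{\Ti}{T_{in}}
\newcommand{\To}{T_{out}}
\newcommand{\main}{\mathrm{main}}

\title{A unit-fraction dichotomy for threshold voting in symmetric additively-separable hedonic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a player in a symmetric additively-separable hedonic game needs a fraction $\To$ of the votes cast in her coalition to leave it, and a fraction $\Ti$ of the votes cast in another coalition to join it. We determine the complexity of finding a stable outcome for every fixed pair of rational thresholds. The problem is \PLS-complete if $\Ti\le 1/m\le 1-\To$ for some positive integer $m$, and is solvable in polynomial time otherwise. In particular, it is \PLS-complete for $\Ti=\To=1/2$, and polynomial whenever $\Ti>1/2$ and $\To>0$. If leaving is decided by the sum of the members' utilities instead of a vote, the problem is \PLS-complete for $\Ti\le 1/3$ and polynomial otherwise. These results answer all the questions about voting left open by Gairing and Savani.

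We also show that, for $0<\To<1$, every sequence of local improvements has polynomial length exactly when $\Ti+\To>1$. Finally, for $\To>0$, the unit-fraction condition determines whether stable outcomes are guaranteed to exist when only the signs of the utilities are symmetric.
\end{abstract}

\section{Introduction}

A hedonic game describes players who split into coalitions, each caring only about who is in her own \cite{DG80,BJ02}. Whether an outcome is stable depends on whose consent a player needs in order to move. With symmetric additively-separable utilities a stable outcome exists however consent is regulated, so the main question is which regulations allow one to be found efficiently.

Gairing and Savani~\cite{GS} answered this question for vetoes. A veto on leaving makes the problem easy, while a veto on entering leaves it \PLS-complete. They then introduced voting, with a threshold $\Ti$ for entering and a threshold $\To$ for leaving. They proved hardness for $\To=0$ and gave algorithms for certain high thresholds. For positive $\To$ they obtained hardness only after changing the problem by capping the number of coalitions. The difficulty is that two friends on their own can hold each other in place forever. This creates many stable outcomes that carry no useful information.

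In this paper we classify all pairs of thresholds. A natural guess for the boundary is the line $\Ti+\To=1$, and we show that local improvements do become slow at this line. The boundary for computing a stable outcome is different. It is an infinite staircase, whose corners touch the line at the points where $\Ti$ is a unit fraction. The reason is that only ballots in which the moving player has \emph{exactly one friend} matter.

\subsection{The model}

A game is an undirected graph $G=(V,E,w)$ with non-zero integer edge weights. The nodes are the players. Two players are \emph{friends} if they share a positive edge and \emph{enemies} if they share a negative edge. An \emph{outcome} is a partition of $V$ into coalitions. The utility $w(i,C)$ of player $i$ for a coalition $C$ is the total weight of her edges to $C$.

A \emph{deviation} moves one player to a different, possibly empty, coalition. It is \emph{feasible} if her utility strictly increases, the old coalition \emph{releases} her, and the new one \emph{admits} her. An outcome is \emph{stable} if it has no feasible deviation.

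Friends vote for having the player in their coalition, enemies vote against, and all others abstain. Suppose that she has $f$ friends and $e$ enemies in a coalition. Under \emph{threshold voting}~\cite{GS}, with fixed rational $\Ti,\To\in[0,1]$,
\[
\text{she is admitted iff } f\ge \Ti(f+e),\qquad
\text{she is released iff } e\ge \To(f+e).
\]
Our proofs apply to a wider class of rules.

\begin{definition}
A \emph{quota rule} is a pair of functions $A,R:\{0,1,2,\dots\}\to\{0,1,2,\dots\}\cup\{\infty\}$ with $R(0)=0$ and $R(f)\ge1$ for $f\ge1$. A player is admitted iff $e\le A(f)$ and released iff $e\ge R(f)$. Both tests must be decidable in time polynomial in $f+e$.
\end{definition}

Thus an unopposed move is always permitted, and a departure fails if some members oppose it and none supports it. Threshold voting with $\To>0$ is a quota rule. So are rules that demand a winning margin, or whose threshold depends on the turnout, provided that they have the above form. We call a quota rule \emph{finite} if $R(f)<\infty$ for all $f$, that is, if any number of objections to a departure can be outvoted.

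\begin{definition}
A quota rule has a \emph{revolving door} if there is an integer $k$ with $R(1)\le k\le A(1)$. In words, a player with one friend and $k$ enemies would be both admitted and released.
\end{definition}

We also use the two sum-based restrictions of~\cite{GS}. Under \emph{sum-out}, $C$ releases $i$ iff $w(i,C)\le0$. Under \emph{sum-in}, $C$ admits $i$ iff $w(i,C)\ge0$.

\subsection{An example}

Take five players $s,t,a,b,c$. The edges $sa$, $sc$, $tb$ and $tc$ have weight $3$, the edge $ac$ has weight $-2$, and the edge $bc$ has weight $-1$. In the outcome $\{\{s,a,c\},\{t,b\}\}$ only $c$ wants to move, since joining $\{t,b\}$ raises her utility from $1$ to $2$. She has one friend and one enemy on each side. For $\Ti=\To=1/2$ she passes through a revolving door with $k=1$. If either threshold is raised, the outcome is stable.

\subsection{Local search and computational problems}

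The class \PLS{}~\cite{JPY88} contains the local search problems for which one can, in polynomial time, produce a solution, evaluate a solution, and find a better neighbour if there is one. A \PLS-reduction maps instances forward and local optima backward in polynomial time. A feasible deviation increases the total weight of the edges inside coalitions. So finding a stable outcome is in \PLS{} for all the rules above, and only hardness needs proof.

Following~\cite{GS}, \textsc{VoteInOut} is the problem of finding a stable outcome under threshold voting, and \textsc{VoteOut} is its special case $\Ti=0$. In \textsc{LocalMaxCut} we are given a graph with positive integer edge weights. The task is to assign a bit to each vertex so that changing a single bit cannot increase the weight of the cut. Our results on local search use three published facts.

\begin{itemize}
\item[(F1)] \textsc{LocalMaxCut} is \PLS-complete on graphs of maximum degree five~\cite{ET11}.
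\item[(F2)] \textsc{LocalMaxCut} has exponentially long improving sequences on graphs of maximum degree four~\cite{MT10}.
\item[(F3)] \textsc{VoteInOut} is \PLS-complete for $\Ti=1$, $\To=0$, which is individual stability~\cite{GS}. We need this only for the case $\To=0$.
\end{itemize}

\subsection{Our results}

Our main result is the following dichotomy.

\begin{theorem}\label{t:main}
Fix rational $\Ti,\To\in[0,1]$. If $\Ti\le 1/m\le1-\To$ for some integer $m\ge1$, then \textsc{VoteInOut} is \PLS-complete. Otherwise it can be solved in polynomial time.
\end{theorem}

The hard region is the following staircase.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$\Ti$ & $(\frac12,1]$ & $(\frac13,\frac12]$ & $(\frac14,\frac13]$ & $(\frac1{m+1},\frac1m]$ & $0$\\
\hline
hard for & $\To=0$ & $\To\le\frac12$ & $\To\le\frac23$ & $\To\le1-\frac1m$ & $\To<1$\\
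\hline
\end{tabular}
\end{center}
It includes \textsc{VoteOut} for every $\To<1$ and the case $\Ti=\To=1/2$, both singled out as open in~\cite{GS}.

For $\To>0$, Theorem~\ref{t:main} follows from two results on quota rules. Without a revolving door, a stable outcome can be found in polynomial time from the signs of the edges alone (Theorem~\ref{t:alg}). For every finite quota rule with a revolving door, the problem is \PLS-complete (Theorem~\ref{t:hard}).

Next we combine sum-out with a vote on entering. This problem is \PLS-complete for $\Ti\le1/3$ and polynomial otherwise (Theorem~\ref{t:sum}). Together these results complete the table of~\cite{GS}; see Figure~\ref{f:table}.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|}
\hline
Leave $\backslash$ Enter & no restriction, or sum-in & veto-in & vote-in\\
\hline\hline
no restriction & hard & hard & hard\\
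\hline
sum-out & hard & P & \textbf{hard if $\Ti\le\frac13$, else P}\\
\hline
veto-out & P & P & P\\
\hline
vote-out, & \textbf{hard} & P & \textbf{hard if $[\Ti,1-\To]$ contains}\\
$0<\To<1$ & & & \textbf{a unit fraction, else P}\\
\hline
\end{tabular}
\caption{The complexity of finding a stable outcome. ``Hard'' means \PLS-complete, and a veto is a threshold of $1$. Bold entries are settled here, and the others are from~\cite{GS}. As noted there, sum-in does not change the set of stable outcomes, because a player who moves to a negative utility could go alone instead.}
\label{f:table}
\end{figure}

For $0<\To<1$ we also determine when local improvements are fast (Theorem~\ref{t:dyn}). They converge in $O(|E|)$ steps if $\Ti+\To>1$. Otherwise they can take exponentially long, and it is \PLS-hard to find a stable outcome reachable from a given outcome. So between the staircase and the line, for example at $\Ti=2/3$ and $\To=1/4$, it is easy to find some stable outcome but hard to find one that the players can reach.

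Finally, we consider games in which only the signs of the utilities are symmetric. Under a quota rule without a revolving door, a stable outcome still always exists. Under a finite quota rule with a revolving door, deciding existence is \NP-complete (Theorem~\ref{t:mutual}).

\subsection{Related work}

Bogomolnaia and Jackson~\cite{BJ02} gave the potential argument for symmetric games. The closest work to ours is that of Gairing and Savani~\cite{GS}. Their polynomial cases for voting are $\To=1$; $\Ti=1$ with $\To>0$; and $\Ti,\To\ge1/2$ with $\Ti+\To>1$. Our hosts and followers in Section~\ref{s:vote} adapt their supernodes and followers. Theorem~\ref{t:dyn}(a) is a reweighting of their edge-counting potential. Hanaka et al.~\cite{HKMO19} later showed that finding a Nash-stable outcome stays \PLS-complete for maximum degree seven.

Later work on voting has mainly concerned games that need not be symmetric. Brandt, Bullinger and Tappe~\cite{BBT24} study existence and convergence under majority votes, and call the case $\Ti=\To=1/2$ \emph{separate-majorities stability}. Zech and Bullinger~\cite{ZB25} consider all thresholds and prove hardness of deciding whether the dynamics can or must converge. In symmetric games these decision questions are trivial. Sung and Dimitrov~\cite{SD07} proved existence under a veto on leaving and a weak mutuality condition.

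Partitions into stars have been used to obtain stability in fractional hedonic games~\cite{ABB19}. The idea of encoding a bounded-degree cut as an independent set, and breaking each flip into small exchanges, appears in the work of Komusiewicz and Morawietz~\cite{KM22} on 3-swap-optimal independent sets. The gadget in Section~\ref{s:sum}, which first merges weights and then splits them, is close to their use of two-for-one and one-for-two swaps. That gadget needs players who enter against two enemies. A majority vote forbids this to a player with one friend, so Section~\ref{s:site} uses a different construction.

\subsection{Outline of the paper}

Section~\ref{s:alg} gives the algorithm. Section~\ref{s:site} proves hardness of an auxiliary game, and Section~\ref{s:vote} transfers it to voting and proves Theorem~\ref{t:main}. Sections~\ref{s:sum}, \ref{s:dyn} and~\ref{s:mutual} treat sum-out, local improvements and symmetric signs. Section~\ref{s:open} lists open problems.

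\section{Rules without a revolving door}\label{s:alg}

A \emph{triangle} is a coalition of three mutual friends. A \emph{star} is a coalition of at least two players in which one member, the \emph{centre}, is a friend of all the others, the \emph{leaves}, and no two leaves are friends. Leaves may be enemies. In a star of size two, either member may be taken as the centre. A player is \emph{single} if she is alone in her coalition.

\begin{theorem}\label{t:alg}
For every quota rule without a revolving door, a stable outcome can be computed in polynomial time. The algorithm reads only the signs of the edges.
\end{theorem}

\begin{proof}
Let $k=\min\{A(1),|V|\}$. There is no revolving door, so $k<R(1)$. Start with all players single, and apply the following operations for as long as possible. They need not be feasible deviations. In the first three, $u$ is a single player.
\begin{itemize}
\item[(O1)] If $u$ has a friend $v$ who is single, or in a triangle, or a leaf of a star of size at least three, then remove $v$ from her coalition and form $\{u,v\}$.
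\item[(O2)] If $u$ is a friend of both members of a star of size two, then add $u$ to it.
\item[(O3)] If the only friend of $u$ in some star is its centre, and $u$ has at most $k$ enemies there, then add $u$ to it.
\item[(O4)] If a leaf has more than $k$ enemies in her star, then make her single.
\end{itemize}
Every coalition remains a singleton, a star or a triangle. For (O4), note that an enemy of a leaf is another leaf, so a star remains.

Let $\mu$ be the number of players who are not single, and let $\nu$ be the number of negative edges inside coalitions. Operations (O1) and (O2) increase $\mu$ and do not increase $\nu$. Operation (O3) increases $\mu$ by one and $\nu$ by at most $k$. Operation (O4) decreases $\mu$ by one and $\nu$ by at least $k+1$. So every operation increases the integer $(2k+1)\mu-2\nu$, and the algorithm stops after at most $(2k+1)|V|$ operations.

Consider the final outcome. Centres and members of triangles have a friend and no enemy in their coalition, so they are not released. A leaf has one friend and at most $k<R(1)$ enemies, so she is not released either. A single player $u$ gains only by joining a coalition $C$ that contains a friend. Since (O1) and (O2) do not apply, $C$ is a star and her only friend there is its centre. Since (O3) does not apply, she has more than $k$ enemies in $C$. This forces $k=A(1)$, and she is not admitted.
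\end{proof}

\section{Key technical result: site games are \PLS-complete}\label{s:site}

We first isolate the moves that every revolving door permits.

\begin{definition}
A \emph{site game} has a set of \emph{sites}, one of which is called $\main$, and a set of \emph{agents}. Agent $x$ has a list $L(x)$ of sites and a positive integer \emph{value} $b(x,s)$ for each $s\in L(x)$. Some pairs of agents are \emph{rivals}, with a positive integer \emph{cost} $c(x,y)=c(y,x)$.

A \emph{state} puts each agent either at a site on her list or \emph{at home}. Her payoff at home is $0$. Her payoff at $s$ is $b(x,s)$ minus the costs of her rivals at $s$. A move of one agent is \emph{legal} if
\begin{itemize}
\item her payoff strictly increases,
\item she starts at home, or at a site that holds at least one of her rivals, and
\item she ends at home, or at a site that holds at most one of her rivals.
\end{itemize}
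A state is \emph{stable} if it has no legal move. The game is \emph{$D$-bounded} if every agent has at most $D$ sites and at most $D$ rivals, and every site other than $\main$ is on at most $D$ lists.
\end{definition}

\begin{theorem}\label{t:site}
There is a constant $D$ such that finding a stable state of a $D$-bounded site game is \PLS-complete.
\end{theorem}

A legal move increases the total value minus the total cost of rival pairs sharing a site, so the problem is in \PLS. For hardness we reduce from (F1). Let $H$ be a graph of maximum degree five with edge weights $\omega$. We may assume that $H$ has no isolated vertex.

\subsection{Labels and flips}\label{s:labels}

A \emph{label} is an edge $\{u,v\}$ of $H$ together with a bit for $u$ and a bit for $v$. Its \emph{worth} $\beta$ is $32(1+\omega_{uv})$ if the two bits differ, and $32$ otherwise. Two labels \emph{disagree} if they give different bits to some vertex. An assignment $\pi$ of bits to all vertices determines one label on each edge. We call these the labels of $\pi$.

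A \emph{flip} is a pair $\tau=(v,\sigma)$, where $\sigma$ assigns bits to $v$ and its neighbours $u_1,\dots,u_d$ in such a way that changing the bit of $v$ increases the cut. There are at most $2^6$ flips per vertex. We use the following terms for $\tau$, omitting $\tau$ from the notation.
\begin{itemize}
\item The \emph{old label} $p_i$ is the label on $\{v,u_i\}$ given by $\sigma$.
\item The \emph{new label} $q_i$ is obtained from $p_i$ by changing the bit of $v$.
\item A label, on any edge, is \emph{foreign} if it gives some $u_i$ a bit other than $\sigma(u_i)$.
\end{itemize}
These three classes are disjoint. Put $\delta_i=\beta(q_i)-\beta(p_i)$. The flip increases the cut by at least $1$, and $d\le5$, so
\begin{equation}\label{e:gain}
\sum_{i=1}^d(\delta_i-6)\ \ge\ 32-30\ =\ 2 .
\end{equation}
Two distinct flips are \emph{close} if their vertices are at distance at most two. This includes two flips at the same vertex.

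\begin{lemma}\label{l:labels}
Let $q_i$ be a new label of $\tau$. Every label that disagrees with $q_i$ is old or foreign for $\tau$. If $q_i$ is old, new or foreign for another flip $\tau'$, then $\tau'$ is close to $\tau$.
\end{lemma}

\begin{proof}
A label that disagrees with $q_i$ at $u_i$ is foreign. A label that disagrees at $v$ lies on some edge $\{v,u_j\}$ and gives $v$ the bit $\sigma(v)$, so it is $p_j$ or foreign. For the second claim, every old, new or foreign label of $\tau'$ gives a bit to a neighbour of the vertex of $\tau'$. Hence $v$ or $u_i$ is such a neighbour.
\end{proof}

\subsection{The construction}

We use three kinds of rivalry. In the last two, $y$ is an agent with a single site and value $b(y)$.
\begin{itemize}
\item $x$ and $y$ \emph{clash} if $c(x,y)$ exceeds every value in the game.
\item $x$ \emph{evicts} $y$ if $c(x,y)=b(y)+1$.
\item $y$ \emph{tolerates} $x$ if $c(x,y)=b(y)-1$.
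\end{itemize}

\paragraph{Agents.}
Every label is an agent whose only site is $\main$ and whose value is her worth. Let $Z$ be $32$ plus the total worth of all labels. Each flip $\tau$ has its own site $s_\tau$ and the following agents.
\begin{itemize}
\item \emph{Mediators} $m_0,\dots,m_d$, whose only site is $s_\tau$. The value of $m_i$ is $h_i$, where $h_0=Z$ and $h_i=h_{i-1}+\delta_i-6$.
\item \emph{Carriers} $x_1,\dots,x_d$, with sites $s_\tau$ and $\main$, and values
\[
b(x_i,s_\tau)=Z+h_{i-1},\qquad b(x_i,\main)=Z+3+\beta(p_i).
\]
\end{itemize}
The choice of $Z$ gives $h_i\ge2$ for all $i$, and \eqref{e:gain} gives $h_d\ge h_0+2$.

\paragraph{Rivals.}
Labels that disagree clash. The only other rivalries are the following, for each flip $\tau$ and each $1\le i\le d$.
\begin{itemize}
\item[(R1)] $x_i$ evicts $p_i$ and $m_i$. Both $q_i$ and $m_{i-1}$ tolerate $x_i$.
\item[(R2)] $m_d$ evicts $m_0$.
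\item[(R3)] $x_i$ clashes with $p_j$ for $j<i$, with $q_j$ for $j>i$, with all foreign labels of $\tau$, and with all carriers of flips close to $\tau$.
\end{itemize}
Since $H$ has bounded degree, the game is $D$-bounded for an absolute constant $D$. The rivalries at $s_\tau$ form the odd cycle $m_0,x_1,m_1,\dots,x_d,m_d$. We will use the following payoffs of a carrier who shares a site with exactly one rival.
\begin{equation}\label{e:pay}
\begin{array}{l|cccc}
\text{site of }x_i & s_\tau & \main & \main & s_\tau\\
\text{rival} & m_{i-1} & p_i & q_i & m_i\\ \hline
\text{payoff} & \ Z+1\ & \ Z+2\ & \ Z+4-\delta_i\ & \ Z+5-\delta_i\
\end{array}
\end{equation}
All four are positive.

A flip gains on some edges and loses on others, but every single move must be a gain. The mediators make this possible. During her round trip, $x_i$ replaces $p_i$ by $q_i$, and the difference between $h_{i-1}$ and $h_i$ cancels the gain or loss $\delta_i$. The total gain is needed only once, when $m_d$ enters against $m_0$. The next lemma describes this run.

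The \emph{idle state} of an assignment $\pi$ has the labels of $\pi$ at $\main$. For each flip $\tau$ it has $m_0$ and all carriers at $s_\tau$. All other agents are at home.

\begin{lemma}\label{l:run}
If $\pi'$ is obtained from $\pi$ by changing one bit and has a larger cut, then legal moves lead from the idle state of $\pi$ to the idle state of $\pi'$.
\end{lemma}

\begin{proof}
Let $\tau$ be the corresponding flip. Make the following moves.
\begin{enumerate}
\item For $i=1,\dots,d$: $x_i$ moves to $\main$, then $p_i$ goes home, then $m_i$ enters $s_\tau$.
\item $m_0$ goes home.
\item For $i=1,\dots,d$: $q_i$ enters $\main$, then $x_i$ returns to $s_\tau$, then $m_i$ goes home.
\item $m_0$ enters $s_\tau$.
\end{enumerate}
Whenever an agent leaves or enters a site, she has exactly one rival there. The moves of the carriers are improving by~\eqref{e:pay}. Each agent who goes home has been evicted. Each label or mediator who enters tolerates the rival she meets, except for $m_d$, who meets $m_0$ and receives $h_d-h_0-1\ge1$.
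\end{proof}

\subsection{Stable states}

We must show that no stable state contains an unfinished flip, even if it is not reachable from an idle state. Fix a stable state. A label or mediator is \emph{present} if she is at her site, and \emph{absent} otherwise. Two facts follow from the definition of a legal move.
\begin{itemize}
\item[(S1)] Two agents do not share a site if they clash or if one evicts the other. Otherwise one of them has a rival and a negative payoff, and can go home.
\item[(S2)] A label or mediator is present if her site holds none of her rivals, or just one whose cost is below her value.
\end{itemize}
In the next two lemmas we fix a flip $\tau$.

\begin{lemma}\label{l:suffix}
If $x_i$ is at $\main$ and $i<d$, then $x_{i+1}$ is at $\main$.
\end{lemma}

\begin{proof}
The rivals of $m_i$ are $x_i$, who is not at $s_\tau$, and $x_{i+1}$, whom she tolerates. So $m_i$ is present. Suppose that $x_{i+1}$ is not at $\main$. Then she is at home, or at $s_\tau$ with the rival $m_i$. In both cases she may leave, and her payoff is at most $Z+1$.

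By (S1), $x_i$ excludes from $\main$ the labels $p_j$ with $j\le i$, the labels $q_j$ with $j>i$, all foreign labels, and all carriers of close flips. The only remaining rival of $x_{i+1}$ who can be at $\main$ is $p_{i+1}$. So $x_{i+1}$ can enter $\main$ and receive at least $Z+2$, a contradiction.
\end{proof}

\begin{lemma}\label{l:idle}
No carrier of $\tau$ is at $\main$, and $m_0$ is present.
\end{lemma}

\begin{proof}
We first show that $x_d$ is at $s_\tau$. Suppose not. Then the only rival of $m_d$ who can be at $s_\tau$ is $m_0$, with cost $h_0+1<h_d$. So $m_d$ is present and $m_0$ is absent.

Let $i$ be the least index such that $x_i$ is not at $s_\tau$. Then $m_{i-1}$ is absent: for $i=1$ we have just shown this, and for $i>1$ she is evicted by $x_{i-1}$. So the only rival of $x_i$ who can be at $s_\tau$ is $m_i$. Therefore
\begin{equation}\label{e:return}
x_i \text{ may enter } s_\tau \text{ and would receive at least } Z+5-\delta_i>0 .
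\end{equation}
It follows that $x_i$ is not at home, so she is at $\main$. By Lemma~\ref{l:suffix}, all of $x_i,\dots,x_d$ are at $\main$.

Now consider the rivals of $q_i$. Every old label $p_j$ is absent, since she clashes with $x_i$ if $j<i$ and is evicted by $x_j$ if $j\ge i$. Foreign labels and carriers of close flips clash with $x_i$, so they are not at $\main$. The carriers $x_j$ with $j<i$ are at $s_\tau$, and those with $j>i$ are not rivals of $q_i$. By Lemma~\ref{l:labels}, the only rival of $q_i$ at $\main$ is thus $x_i$, whom she tolerates. So $q_i$ is present. Then $x_i$ may leave $\main$, where her payoff is at most $Z+4-\delta_i$. By~\eqref{e:return} she has a legal move, a contradiction.

Hence $x_d$ is at $s_\tau$. By Lemma~\ref{l:suffix}, no carrier of $\tau$ is at $\main$. Moreover $x_d$ evicts $m_d$, and $m_0$ tolerates her other rival $x_1$. So $m_0$ is present.
\end{proof}

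\begin{proof}[of Theorem~\ref{t:site}]
By Lemma~\ref{l:idle}, only labels are at $\main$. By (S1) no two of them disagree, so they are all labels of some assignment $\pi$. No label of $\pi$ has a rival at $\main$, so by (S2) all labels of $\pi$ are present. Thus we can read $\pi$ from the state.

Suppose that changing the bit of some vertex $v$ increases the cut of $\pi$. Let $\tau$ be the flip at $v$ that agrees with $\pi$. By Lemma~\ref{l:idle}, its carrier $x_1$ is at home, or at $s_\tau$ with $m_0$. So she may leave, and her payoff is at most $Z+1$. Her only rival at $\main$ is $p_1$, so she can enter and receive $Z+2$. This contradicts stability. Hence $\pi$ is a local optimum.
\end{proof}

\section{Rules with a revolving door}\label{s:vote}

\begin{theorem}\label{t:hard}
For every finite quota rule with a revolving door, finding a stable outcome is \PLS-complete. This holds even if all players but one have degree bounded by a constant that depends only on the rule.
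\end{theorem}

Fix $k$ with $R(1)\le k\le A(1)$, so that $k\ge1$. We turn a $D$-bounded site game into a hedonic game. Each site is represented by a player, its host. The main task is to keep hosts apart, although their friends may vote against releasing them.

\paragraph{Homes and levels.}
Give each agent $x$ her own $D+1$ additional sites, her \emph{homes}, each of value $0$. Let $L^+(x)$ consist of $L(x)$ and these homes. Put $\kappa(s)=k$ if $s$ is a home, and $\kappa(s)=k-1$ otherwise.

Two distinct sites $s,t$ \emph{interfere} if $s\in L^+(x)$ and $t\in L^+(y)$ for some agents $x,y$ who are equal or rivals. Every site other than $\main$ interferes with a bounded number of sites. By greedy colouring we give each site one of a bounded number of \emph{levels}, so that interfering sites have different levels and $\main$ is alone on the highest level.

\paragraph{The hedonic game.}
The players are the agents, one \emph{host} for each site $s$, also called $s$, and some followers. A \emph{follower of $s$ against $z$} has exactly two edges: one of weight $2$ to the host $s$, and one of weight $-1$ to the player $z$. We build the game in three steps.
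\begin{enumerate}
\item Join rivals $x,y$ by an edge of weight $-c(x,y)$.
\item For each agent $x$ and each $s\in L^+(x)$, add $\kappa(s)$ followers of $s$ against $x$. Join $x$ to $s$ by an edge of weight $b(x,s)+\kappa(s)+1$.
\item Process the hosts other than $\main$ in order of increasing level. When $s$ is processed, let $d_s$ be her number of friends and $W_s$ the total weight of her positive edges. For each site $t$ of higher level that interferes with $s$, join $s$ and $t$ by an edge of weight $-(W_s+1)$, and add $\max_{f\le d_s}R(f)$ followers of $t$ against $s$.
\end{enumerate}
A host gains no friends after she has been processed. The rule is finite and the number of levels is bounded. By induction on the level, $d_s$ is therefore bounded by a constant for all $s\ne\main$. So the game has linearly many players, and all of them except the host $\main$ have bounded degree.

Call an outcome \emph{regular} if
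\begin{itemize}
\item[(a)] every follower is in the coalition of her host,
\item[(b)] interfering hosts are in different coalitions, and
\item[(c)] every agent $x$ is in the coalition of some host in $L^+(x)$.
\end{itemize}
By (b), the host in (c) is unique. So a regular outcome defines a state of the site game, where an agent who is with one of her homes is at home.

\begin{lemma}\label{l:regular}
Every stable outcome is regular.
\end{lemma}

\begin{proof}
(a) A follower who is not with her host has no friend in her coalition. So she is released, and her utility is at most $0$. In her host's coalition she has one friend and at most $1\le k$ enemies. So she is admitted, and receives at least $1$.

(b) Suppose that interfering hosts $s$ and $t$ are together, and that $s$ has the lower level. By (a), the coalition contains all followers of $t$ against $s$. As $s$ has at most $d_s$ friends, she is released. Her utility is negative because of her edge to $t$, so she has a feasible deviation to the empty coalition.

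(c) An agent $x$ who violates (c) has no friend in her coalition. So she is released, and her utility is at most $0$. By (b), her $D+1$ homes are in different coalitions, and one of these coalitions contains none of her rivals. By (a) and (b), it contains exactly one friend and exactly $k$ enemies of $x$. So she is admitted, and receives utility $1$.
\end{proof}

\begin{lemma}\label{l:sim}
In a regular outcome, the utility of an agent $x$ for the coalition of $s\in L^+(x)$ is one more than her payoff would be at $s$. Every legal move of the site game gives a feasible deviation.
\end{lemma}

\begin{proof}
Let $C$ be the coalition of $s$. The other hosts in $L^+(x)$ interfere with $s$, so neither they nor their followers are in $C$. If a rival $y$ of $x$ is in $C$, then so is a host $t\in L^+(y)$, and (b) forces $t=s$. Hence the only friend of $x$ in $C$ is $s$. Her enemies in $C$ are $\kappa(s)$ followers and her rivals at the site $s$. This proves the first claim.

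In a legal move, $x$ leaves a home, or a site with at least one rival. In both cases she has one friend and at least $k\ge R(1)$ enemies there. She enters a home, or a site with at most one rival. In both cases she has one friend and at most $k\le A(1)$ enemies there. So she is released and admitted, and her utility increases.
\end{proof}

\begin{proof}[of Theorem~\ref{t:hard}]
By Lemmas~\ref{l:regular} and~\ref{l:sim}, every stable outcome defines a stable state of the site game. Now apply Theorem~\ref{t:site}.
\end{proof}

\begin{proof}[of Theorem~\ref{t:main}]
If $\To=0$, the condition holds with $m=1$. An outcome that is stable for $(\Ti,0)$ is also stable for $(1,0)$, so hardness follows from (F3).

If $\To>0$, threshold voting is a quota rule. A player with one friend and $k$ enemies is admitted iff $\Ti\le 1/(k+1)$, and released iff $1/(k+1)\le1-\To$. So the rule has a revolving door iff the condition holds, with $m=k+1$. In that case $\To<1$, so the rule is finite and Theorem~\ref{t:hard} applies. Otherwise Theorem~\ref{t:alg} applies.
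\end{proof}

\section{Sum-out with a vote on entering}\label{s:sum}

In this section a player is released iff her utility is at most $0$. She is admitted iff $e\le A(f)$, where $A$ is as in a quota rule.

\begin{theorem}\label{t:sum}
Under sum-out, a stable outcome can be found in polynomial time if $A(1)\le1$, and the problem is \PLS-complete if $A(1)\ge2$. For a threshold vote on entering, it is thus \PLS-complete if $\Ti\le1/3$ and polynomial otherwise.
\end{theorem}

\begin{proof}
\emph{The algorithm.}
Let $A(1)\le1$. Run the algorithm of Theorem~\ref{t:alg} with $k=1$ and two changes. Apply (O3) only if $u$ has positive utility for the star. Apply (O4) also to a leaf whose utility is at most $0$. Such a leaf has an enemy in her star, so a star remains.

In the final outcome every player who is not single has positive utility, and is not released. If a single player gains by joining a coalition, then as before it is a star and her only friend there is the centre. Since (O3) does not apply, she has at least two enemies there, and is not admitted. So the outcome is stable.

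No operation decreases $\mu-\nu$, which therefore stays between $0$ and $|V|$. This quantity is unchanged only when a leaf with exactly one enemy is added or removed. Rank the edges from $1$ to $|E|$ by increasing absolute weight, putting positive edges first in case of ties. Let $\rho$ be the sum of the ranks of the positive edges inside coalitions, minus the corresponding sum for negative edges. When a leaf with one enemy is added, her utility is positive, so her positive edge has the higher rank. When such a leaf is removed, her utility is at most $0$, so her negative edge has the higher rank. In both cases $\rho$ increases. Since $|\rho|\le|E|^2$, there are $O(|V||E|^2)$ operations.

\medskip\noindent
\emph{The reduction.}
Let $A(1)\ge2$. We use the labels and flips of Section~\ref{s:labels}. The hedonic game has one host. Each agent is joined to the host by an edge whose weight is her value, and rivals are joined by an edge whose weight is minus their cost. The labels are agents as before, and labels that disagree clash.

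Each flip $\tau$ has a \emph{chain} of agents $y_1,\dots,y_d,z_1,\dots,z_d$, with values
\[
b(y_i)=\sum_{j\le i}\bigl(\beta(p_j)+3\bigr),\qquad
b(z_i)=\sum_{j\ge i}\bigl(\beta(q_j)-3\bigr).
\]
By~\eqref{e:gain}, $b(z_1)\ge b(y_d)+2$. The remaining rivalries are as follows.
\begin{itemize}
\item $y_i$ evicts $p_i$, and evicts $y_{i-1}$ if $i>1$. Also, $z_1$ evicts $y_d$.
\item $q_i$ tolerates $z_i$, and $z_{i+1}$ tolerates $z_i$ if $i<d$.
\item $y_i$ clashes with $p_j$ for $j<i$ and with every $q_j$.
\item $z_i$ clashes with every $p_j$ and with $q_j$ for $j>i$.
\item Members of the chain that are not consecutive clash. Every member clashes with all foreign labels of $\tau$ and all members of chains of close flips.
\end{itemize}

Fix a stable outcome, and call an agent \emph{present} if she is with the host. A present agent has non-negative utility, since otherwise she could go alone. So (S1) holds for the host's coalition. An absent agent has no friend in her coalition, so her utility is at most $0$ and she is released. As $A(1)\ge2$, we get:
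\begin{itemize}
\item[(S3)] An agent is present if at most two of her rivals are present and their total cost is below her value.
\end{itemize}

First suppose that some $z_i$ of a flip $\tau$ is present, and take the least such $i$. By (S1), all old labels, foreign labels and members of close chains are absent. So are all $y_j$, all $q_j$ with $j>i$, and all $z_j$ with $j>i+1$. By Lemma~\ref{l:labels} and the choice of $i$, the only present rival of $q_i$ is $z_i$. If $i<d$, the only present rival of $z_{i+1}$ is also $z_i$. By (S3), $q_i$ is present, and so is $z_{i+1}$ if $i<d$. Then the utility of $z_i$ is at most $-1$ if $i<d$, and at most $-2$ if $i=d$. This is a contradiction, so no $z_i$ is present.

Next suppose that some $y_i$ is present, and take the largest such $i$. By (S1), she is the only present member of her chain. All new labels, foreign labels and members of close chains are absent, and so is $p_j$ for $j\le i$. If $i<d$, the present rivals of $y_{i+1}$ are among $y_i$ and $p_{i+1}$, with total cost at most $b(y_{i+1})-1$. If $i=d$, the only present rival of $z_1$ is $y_d$, with cost at most $b(z_1)-1$. In both cases (S3) gives a contradiction.

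So only labels are present. As in the proof of Theorem~\ref{t:site}, they are exactly the labels of an assignment $\pi$. If some flip agreed with $\pi$, the only present rival of its agent $y_1$ would be $p_1$, with cost $b(y_1)-2$. Then $y_1$ would be present by (S3). Hence $\pi$ is a local optimum.
\end{proof}

\section{Convergence of local improvements}\label{s:dyn}

\begin{theorem}\label{t:dyn}
Fix rational thresholds with $0<\To<1$.
\begin{itemize}
\item[(a)] If $\Ti+\To>1$, every sequence of feasible deviations has length $O(|E|)$.
\item[(b)] If $\Ti+\To\le1$, there are exponentially long sequences of feasible deviations. Moreover, given a game and an outcome, it is \PLS-hard to find a stable outcome that is reachable from it by feasible deviations.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\gamma=(\Ti+\To-1)/2$ and $\theta=\Ti-\gamma=1-\To+\gamma$. Give each positive edge the score $1-\theta$ and each negative edge the score $-\theta$. Let $\Phi$ be the total score inside coalitions, so that $|\Phi|\le|E|$. The edges from a player to $f$ friends and $e$ enemies have total score $f-\theta(f+e)$. This is at most $-\gamma(f+e)$ in a coalition that releases her, and at least $\gamma(f+e)$ in a coalition that admits her. An improving player has an edge to at least one of the two coalitions. So each feasible deviation increases $\Phi$ by at least $\gamma$.

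(b) Write $\To=e_0/(f_0+e_0)$ with positive integers $f_0,e_0$. A player with $f_0$ friends is released if she has at least $e_0$ enemies. Since $\Ti\le1-\To$, she is admitted if she has at most $e_0$ enemies.

Take the site game of Section~\ref{s:site}, and give each agent one home, a site of value $0$. Put $\kappa(s)=e_0$ for homes and $\kappa(s)=e_0-1$ for other sites. Let $B$ be $f_0$ plus the sum of all costs. Join rivals by edges of weight minus their cost.

For each site $s$ create a \emph{block} of players. It contains $f_0$ hosts and one dummy. For each agent $x$ who can use $s$, it also contains $\kappa(s)$ players joined to $x$ by edges of weight $-1$. We join $x$ to the $f_0$ hosts by positive edges of total weight $b(x,s)+\kappa(s)+B$. Finally, we join every two members of a block by an edge whose weight exceeds the total absolute weight of all edges at agents.

Represent a state by the outcome in which each block forms a coalition with the agents at its site. In such an outcome no block member wants to move. An agent's utility for the coalition of one of her sites is her payoff there plus $B$, which is positive. Her utility for any other coalition is at most $0$. Hence feasible deviations lead only to outcomes that represent states. By the vote counts above, every legal move is a feasible deviation.

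Start from the outcome that represents an idle state. Any stable outcome reachable from it represents a stable state, which gives hardness by the proof of Theorem~\ref{t:site}. The number of players is linear in the number of vertices of $H$, so Lemma~\ref{l:run} and (F2) give exponentially long sequences.
\end{proof}

\section{Games with symmetric signs}\label{s:mutual}

In a \emph{mutual game}, player $i$ has an integer value $w_i(j)$ for each other player $j$, and her utility is the sum of these values over her coalition. The values $w_i(j)$ and $w_j(i)$ must have the same sign (positive, negative or zero), but may differ in size. Friends, enemies and votes are defined as before. The potential argument no longer applies.

\begin{theorem}\label{t:mutual}
Under a quota rule without a revolving door, every mutual game has a stable outcome, and one can be found in polynomial time. Under a finite quota rule with a revolving door, it is \NP-complete to decide whether a mutual game has a stable outcome.
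\end{theorem}

\begin{proof}
The proof of Theorem~\ref{t:alg} uses only signs, which gives the first claim. For the second, membership in \NP{} is clear. Allow site games in which $c(x,y)$ and $c(y,x)$ are different positive integers. The construction of Section~\ref{s:vote} then yields a mutual game. Lemmas~\ref{l:regular} and~\ref{l:sim} still hold, since their proofs do not use the symmetry of the costs.

We reduce from 3-SAT with at most four occurrences of each variable, which is \NP-complete~\cite{Tov84}. Each literal is an agent with the single site $\main$ and value $1$. Complementary literals clash. Each clause has its own site and three agents $t_0,t_1,t_2$, who have value $10$ both there and at $\main$. With indices modulo $3$, agent $t_i$ has cost $2$ for $t_{i-1}$ and cost $1$ for $t_{i+1}$. In addition, $t_0$ clashes with the literals of the clause. This site game is $D$-bounded for a constant $D$.

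Suppose that the mutual game has a stable outcome. Then the site game has a stable state, and in it no two complementary literals are at $\main$. Assume that some clause has no literal at $\main$. None of its agents is at home, because one of her two sites holds at most one of her rivals and pays at least $8$. So two of them, say $t_{i-1}$ and $t_i$, share a site. Then $t_i$ bears a cost of at least $2$. At her other site she would meet at most $t_{i+1}$, at cost $1$, so she has a legal move. This contradiction shows that the literals at $\main$ satisfy the formula.

Conversely, take a satisfying assignment. Put the true literals at $\main$ and the false ones at home. For each clause, put $t_1$ at $\main$ and $t_0,t_2$ at the site of the clause. No agent can increase her payoff by any move. Form one coalition from each host, her followers, and the agents at her site, choosing one home for each false literal. This outcome is regular. By Lemma~\ref{l:sim}, every agent has positive utility and does not want to move. The same holds for followers, who are with their only friend. Every host has a friend and no enemy in her coalition, so she is not released. Hence the outcome is stable.
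\end{proof}

\section{Open problems}\label{s:open}

Our classification covers all rational thresholds and all finite quota rules. It does not cover quota rules that have a revolving door but let some number of friends veto a departure outright. Our method of separating hosts does not apply to them.

The hard instances of Theorem~\ref{t:hard} have one player of unbounded degree. We do not know whether the same staircase holds when all degrees are bounded by a constant that depends on the thresholds.

Between the staircase and the line $\Ti+\To=1$, our algorithm uses operations that need not be feasible deviations, and Theorem~\ref{t:dyn}(b) uses a prepared starting outcome. It remains open for which thresholds in this region a stable outcome can always be reached from the all-singleton outcome by polynomially many feasible deviations.

\begin{thebibliography}{99}

\bibitem{ABB19} H.~Aziz, F.~Brandl, F.~Brandt, P.~Harrenstein, M.~Olsen, and D.~Peters. Fractional hedonic games. \emph{ACM Transactions on Economics and Computation}, 7(2), 2019.

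\bibitem{BJ02} A.~Bogomolnaia and M.~O. Jackson. The stability of hedonic coalition structures. \emph{Games and Economic Behavior}, 38(2):201--230, 2002.

\bibitem{BBT24} F.~Brandt, M.~Bullinger, and L.~Tappe. Stability based on single-agent deviations in additively separable hedonic games. \emph{Artificial Intelligence}, 334, 2024.

\bibitem{DG80} J.~H. Dr\`eze and J.~Greenberg. Hedonic coalitions: optimality and stability. \emph{Econometrica}, 48(4):987--1003, 1980.

\bibitem{ET11} R.~Els\"asser and T.~Tscheuschner. Settling the complexity of local max-cut (almost) completely. In \emph{Proc.\ ICALP}, 2011. arXiv:1004.5329.

\bibitem{GS} M.~Gairing and R.~Savani. Computing stable outcomes in symmetric additively separable hedonic games. \emph{Mathematics of Operations Research}, 44:1101--1121, 2019. We refer to the version arXiv:1509.05322.

\bibitem{HKMO19} T.~Hanaka, H.~Kiya, Y.~Maei, and H.~Ono. Computational complexity of hedonic games on sparse graphs. arXiv:1908.11554, 2019.

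\bibitem{JPY88} D.~S. Johnson, C.~H. Papadimitriou, and M.~Yannakakis. How easy is local search? \emph{Journal of Computer and System Sciences}, 37:79--100, 1988.

\bibitem{KM22} C.~Komusiewicz and N.~Morawietz. Finding 3-swap-optimal independent sets and dominating sets is hard. In \emph{Proc.\ MFCS}, LIPIcs 241, article 66, 2022.

\bibitem{MT10} B.~Monien and T.~Tscheuschner. On the power of nodes of degree four in the local max-cut problem. In \emph{Proc.\ CIAC}, 2010.

\bibitem{SD07} S.~C. Sung and D.~Dimitrov. On myopic stability concepts for hedonic games. \emph{Theory and Decision}, 62:31--45, 2007.

\bibitem{Tov84} C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics}, 8(1):85--89, 1984.

\bibitem{ZB25} V.~Zech and M.~Bullinger. Deviation dynamics in cardinal hedonic games. arXiv:2511.11531, 2025.

\end{thebibliography}
\end{document}
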